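\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf A Short Proof of the Solvability Condition for a
Jordan-Form Distributed Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fattore, Valcher, Gao and Yang recently characterized when a scheme made of
local Luenberger observers and one consensus law per Jordan miniblock can
estimate the state of a discrete-time, linear time-invariant system. Their
theorem concerns a system matrix in Jordan form with real eigenvalues and a
fixed weighted digraph, and it requires a linear independence assumption on
each output matrix. We give a shorter proof of the whole theorem in the same
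setting. When the errors are grouped by state entry instead of by agent, they
obey one triangular recursion, from which both necessity and sufficiency can
be read. The proof uses no permutation matrices, no Kronecker products and no
auxiliary lemma. Its only system-theoretic ingredient is the PBH test.
\end{abstract}

\section{Introduction}
In distributed state estimation, several agents measure different outputs of
one plant, and each of them has to recover the entire state by communicating
with its neighbors. In discrete time, a consensus gain that is too large
destabilizes the estimates. Solvability for a prescribed observer structure
therefore depends on how the unstable eigenvalues of the plant compare with
the spectrum of the network.

Conditions of this kind have a long history. Park and Martins \cite{Park}
obtained a sufficient one in terms of the Laplacian eigenvalues and the
spectral radius of the plant. In the leader-following setting, the observer of
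Yan and Huang \cite{Yan} (see also \cite{Huang}) converges exactly when a
Kronecker product of a network matrix and the leader's matrix is Schur.

Mitra and Sundaram \cite{Mitra} used Jordan coordinates to separate the modes
that an agent estimates by itself from those it obtains by consensus, treating
the edge weights as design parameters. Gao and Yang \cite{GaoYang} kept the
weights fixed and used a common coupling gain. Their conditions, as summarized
in \cite{FVGY}, involve one Laplacian submatrix per state entry.

Fattore, Valcher, Gao and Yang \cite{FVGY} then assigned a separate gain to
each miniblock and proved that one spectral inequality per unstable miniblock
is necessary and sufficient \cite[Theorem~4]{FVGY}. Their extended paper
\cite{FVGY2} adds a second observer and, by its own account, shares its
treatment of the present one with \cite{FVGY}. We know of no other proof.
\medskip

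This paper reproves that theorem, for real eigenvalues and under the
independence assumption of \cite{FVGY} (Assumption~\ref{ass} below). The
argument in \cite{FVGY} isolates the local errors through a cascade, splits
the remaining dynamics by miniblock, and computes the spectrum of a Kronecker
product in a separate lemma. We replace these three steps with the single
recursion \eqref{eq.key}. The original proof is already elementary, so the
gain is one of economy. Remark~\ref{comparison} lists what is removed and
credits the ideas that are borrowed.
\smallskip

Section~\ref{sec.setup} describes the plant and the observer.
Section~\ref{sec.solution} contains the theorem and its proof.
Section~\ref{sec.example} works out a small example, and
Section~\ref{sec.conclusion} concludes. The Appendix adapts the proof to
nonreal eigenvalues.
\medskip

{\bf Notation.} We write $[a,b]$ for the set of integers from $a$ to $b$,
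$[v]_s$ for the $s$th entry of a vector, and $[X]_{i,j}$ for an entry of a
matrix. The operators ${\rm col}$, ${\rm row}$ and ${\rm diag}$ arrange blocks
vertically, horizontally and diagonally. A square matrix $X$ is {\em Schur} if
its spectrum $\sigma(X)$ lies in the open unit disk or, equivalently, if
$X^t\to0$. Blocks of size zero are omitted and have empty spectrum. A {\em
Jordan miniblock} of size $d$ with eigenvalue $\lambda$ is the matrix $J$
defined by
\begin{equation}\label{eq.J}
[Jv]_s=\lambda[v]_s+[v]_{s+1},\quad s\in[1,d],\quad [v]_{d+1}\doteq0 .
\end{equation}
A weighted digraph on $[1,N]$ is given by a nonnegative adjacency matrix
$\mathcal A$ with zero diagonal. Its {\em Laplacian} $\mathcal L$ is defined
by $[\mathcal Lv]_i=\sum_j[\mathcal A]_{i,j}([v]_i-[v]_j)$.

We use the {\em PBH test} \cite{Hautus} in the following form. Let $F$ and $H$
be real matrices. If $Hv\ne0$ for every complex eigenvector $v$ of $F$ whose
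eigenvalue has modulus at least $1$, then $F-LH$ is Schur for some real $L$.

\section{Problem set-up}\label{sec.setup}
The plant and the measurements of the $N$ agents are
\begin{equation}\label{eq.sys}
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t),\\
y_i(t)&=C_ix(t),\qquad i\in[1,N].
\end{aligned}
\end{equation}
All matrices are real, every agent knows $u$, and the agents communicate over
a fixed weighted digraph with Laplacian $\mathcal L$. As in \cite{FVGY}, $A$
is in Jordan form with real eigenvalues. We number all its miniblocks by one
index, so that $A={\rm diag}\{A^h\}_{h\in[1,g]}$, where $A^h$ has size $d^h$
and eigenvalue $\lambda_h$. Different miniblocks may share an eigenvalue.
Correspondingly, $x={\rm col}\{x^h\}$, $B={\rm col}\{B^h\}$ and
$C_i={\rm row}\{C_i^h\}$. A miniblock is {\em unstable} if $|\lambda_h|\ge1$,
and {\em stable} otherwise.

The following is Assumption~2 of \cite{FVGY}.

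\begin{assumption}\label{ass}
For every agent $i$ and every $\lambda\in\sigma(A)$ with $|\lambda|\ge1$, the
first nonzero columns of the nonzero blocks $C_i^h$ with $\lambda_h=\lambda$
are linearly independent.
\end{assumption}

{\bf Local observers.} For an unstable miniblock, let $\tau_i^h$ be the index
of the first nonzero column of $C_i^h$, with $\tau_i^h\doteq d^h+1$ if
$C_i^h=0$. For a stable one, set $\tau_i^h\doteq1$. Agent $i$ {\em retains}
the entries of $x^h$ indexed in $[\tau_i^h,d^h]$. Let $z_i$ collect all the
entries it retains, and let $F_i$, $G_i$ and $H_i$ be the corresponding
principal submatrix of $A$, rows of $B$ and columns of $C_i$. By \eqref{eq.J},
no discarded entry drives a retained one, and the discarded columns of $C_i$
are zero. Hence
\[
z_i(t+1)=F_iz_i(t)+G_iu(t),\qquad y_i(t)=H_iz_i(t),
\]
and agent $i$ runs
\begin{equation}\label{eq.local}
\hat z_i(t+1)=F_i\hat z_i(t)+G_iu(t)+L_i\big(y_i(t)-H_i\hat z_i(t)\big).
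\end{equation}

{\bf Consensus observers.} Let $\mathcal U^h\doteq\{i:\tau_i^h>1\}$, which is
empty for a stable miniblock. An agent $i\notin\mathcal U^h$ retains all of
$x^h$, and takes the corresponding subvector of $\hat z_i$ as its estimate
$\hat x_i^h$. An agent $i\in\mathcal U^h$ runs instead
\begin{align}\label{eq.cons}
\hat x_i^h(t+1)={}&A^h\hat x_i^h(t)+B^hu(t)\\
&+k^hA^h\sum_{j=1}^N[\mathcal A]_{i,j}
\big(\hat x_j^h(t)-\hat x_i^h(t)\big).\nonumber
\end{align}
The design parameters are the real matrices $L_i$ and the real scalars $k^h$.
We call \eqref{eq.local}--\eqref{eq.cons} a {\em distributed observer} if
\[
e_i^h(t)\doteq x^h(t)-\hat x_i^h(t)\to0\qquad\text{for all } i,h,
\]
for every input and all initial states of \eqref{eq.sys}, \eqref{eq.local} and
\eqref{eq.cons}. Finally, $\mathcal L^h$ denotes the principal submatrix of
$\mathcal L$ indexed by $\mathcal U^h$.

\begin{remark}
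This is exactly the scheme of \cite{FVGY}. Our $h$ stands for the pair
$(\ell,h_\ell)$ used there, and $\mathcal U^h$ is
$\mathcal V_1^{\ell,h_\ell}\cup\mathcal V_2^{\ell,h_\ell}$. Up to the order of
the entries, $z_i$ is $z_{i,d}$ and \eqref{eq.local} is
\cite[Eq.~(12)]{FVGY}. Equation \eqref{eq.cons} is \cite[Eq.~(13)]{FVGY}
written one miniblock at a time. Joint detectability, which is also assumed in
\cite{FVGY}, will not be needed as a hypothesis.
\end{remark}

\section{Problem Solution}\label{sec.solution}
{\bf Error dynamics:} The local errors $\eta_i\doteq z_i-\hat z_i$ satisfy
\begin{equation}\label{eq.eta}
\eta_i(t+1)=(F_i-L_iH_i)\eta_i(t).
\end{equation}
For $i\in\mathcal U^h$, subtracting \eqref{eq.cons} from the equation of $x^h$
gives
\begin{equation}\label{eq.err}
e_i^h(t+1)=A^h\Big(e_i^h(t)-k^h\sum_{j=1}^N[\mathcal L]_{i,j}e_j^h(t)\Big).
\end{equation}
Each $e_j^h$ with $j\notin\mathcal U^h$ is a subvector of
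$\eta\doteq{\rm col}\{\eta_i\}_{i\in[1,N]}$. We now group the other errors by
entry. Set
\[
\varepsilon_s^h\doteq{\rm col}\{[e_i^h]_s\}_{i\in\mathcal U^h},\qquad
M^h\doteq I-k^h\mathcal L^h ,
\]
with $\varepsilon^h_{d^h+1}\doteq0$. By \eqref{eq.J}, the $s$th entries of the
equations \eqref{eq.err} read
\begin{equation}\label{eq.key}
\varepsilon_s^h(t+1)=\lambda_hM^h\varepsilon_s^h(t)
+M^h\varepsilon_{s+1}^h(t)+W_s^h\eta(t)
\end{equation}
for $s\in[1,d^h]$, where the constant matrix $W_s^h$ accounts for the terms
with $j\notin\mathcal U^h$.

\begin{theorem}[{\cite[Theorem 4]{FVGY}}]\label{thmain}
Consider system \eqref{eq.sys}, with $A$ in Jordan form with real eigenvalues,
and let Assumption~\ref{ass} hold. A distributed observer of the form
\eqref{eq.local}--\eqref{eq.cons} exists if and only if, for every unstable
miniblock $A^h$, there is $k^h\in\mathbb R$ such that
\begin{equation}\label{eq.main}
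|1-k^h\mu|<\frac1{|\lambda_h|}\qquad\forall\,\mu\in\sigma(\mathcal L^h).
\end{equation}
\end{theorem}

\begin{proof}
The eigenvalues of $\lambda_hM^h$ are the numbers $\lambda_h(1-k^h\mu)$ with
$\mu\in\sigma(\mathcal L^h)$. So \eqref{eq.main} says that $\lambda_hM^h$ is
Schur.

{\em Necessity.} Take $u=0$, $x(0)=0$ and all $\hat z_i(0)=0$, so that
$\eta\equiv0$. Initialize \eqref{eq.cons} so that $\varepsilon_1^h(0)$ is
arbitrary and $\varepsilon_s^h(0)=0$ for $s\ge2$. Then \eqref{eq.key} gives
$\varepsilon_1^h(t)=(\lambda_hM^h)^t\varepsilon_1^h(0)$. This must tend to
zero, so $\lambda_hM^h$ is Schur.

{\em Sufficiency.} The matrix $F_i$ is itself in Jordan form. An eigenvector
$v$ of $F_i$ for $\lambda$ is therefore supported on the first retained
entries of the miniblocks with $\lambda_h=\lambda$. If $|\lambda|\ge1$, then
$H_iv$ is a nontrivial combination of the columns in Assumption~\ref{ass}, and
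so $H_iv\neq0$. By the PBH test, we can choose every $L_i$ so that
$F_i-L_iH_i$ is Schur.

Stack $\varepsilon_1^h,\dots,\varepsilon_{d^h}^h$ for each unstable miniblock
in turn, followed by $\eta_1,\dots,\eta_N$. By \eqref{eq.key} and
\eqref{eq.eta}, this vector evolves under a block upper triangular matrix
whose diagonal blocks, $\lambda_hM^h$ and $F_i-L_iH_i$, are all Schur. Hence
it tends to zero, and it contains every entry of every $e_i^h$.
\end{proof}

\begin{remark}\label{comparison}
Compared with \cite{FVGY}, the argument dispenses with the following.
\begin{itemize}
\item The four families of permutations $P_i^\ell$, $P_{i,2}^\ell$, $Q_i$,
$R_i$, and the three-way classification of miniblocks and agents. The integers
$\tau_i^h$ carry all the information that is needed.
\item The intermediate error systems between the global cascade and the
individual miniblocks. The one ordering used above triangularizes the entire
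error dynamics.
\item Lemma~A.1 of \cite{FVGY}, which rests on the spectrum of a Kronecker
product and on a Jordan reduction of the Laplacian submatrix. No spectral
result about Kronecker products is invoked in its place, because
\eqref{eq.key} displays the diagonal blocks directly.
\end{itemize}
The detectability of $(F_i,H_i)$, which \cite{FVGY} settles ahead of the
theorem, is checked inside the proof above. Also, our necessity argument does
not presuppose that the gains $L_i$ are stabilizing.

The devices themselves are not new. Grouping by entry amounts to exchanging
the two factors of a Kronecker product, and triangularization is the classical
route to its eigenvalues \cite{HJ}. Fax and Murray \cite{Fax} triangularize
the Laplacian for a similar purpose, whereas here the plant is already
triangular. Conditions on individual state entries go back to \cite{GaoYang},
and the cascade of local and consensus errors is found in \cite{Mitra,FVGY}. A
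description of the retained entries by one index per miniblock, together with
the PBH test, also appears in \cite{Yu} for a different estimator.
\end{remark}

\section{Numerical Example}\label{sec.example}
Take $N=3$, a single miniblock
$A=\left[\begin{smallmatrix}2&1\\0&2\end{smallmatrix}\right]$, and
$C_1=[1\ \ 0]$, $C_2=[0\ \ 1]$, $C_3=[0\ \ 0]$. The edges are $1\to2$,
$1\to3$ and $2\to3$, with unit weights. Assumption~\ref{ass} holds. Dropping
the index $h$, we have $(\tau_1,\tau_2,\tau_3)=(1,2,3)$, $\mathcal U=\{2,3\}$
and
\[
M=I-k\begin{bmatrix}1&0\\-1&2\end{bmatrix}.
\]
Condition \eqref{eq.main} requires $|1-k|<1/2$ and $|1-2k|<1/2$, that is,
$1/2<k<3/4$. The gains $L_1=[4\ \ 4]^\top$ and $L_2=2$ give $\eta(t)=0$ for
$t\ge2$, while agent $3$ has no local observer. From then on, \eqref{eq.key}
becomes
\[
\begin{bmatrix}\varepsilon_1(t+1)\\ \varepsilon_2(t+1)\end{bmatrix}
=\begin{bmatrix}2M&M\\0&2M\end{bmatrix}
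\begin{bmatrix}\varepsilon_1(t)\\ \varepsilon_2(t)\end{bmatrix}.
\]
For $k=2/3$, the eigenvalues of $2M$ are $\pm2/3$, and all errors are
$O(t(2/3)^t)$.

\section{Conclusions}\label{sec.conclusion}
We have reproved the solvability theorem of \cite{FVGY} in its original
setting of a Jordan form with real eigenvalues, a fixed digraph and
Assumption~\ref{ass}. Grouping the errors by state entry yields the recursion
\eqref{eq.key}. Its first block gives necessity, and its triangular structure
gives sufficiency. Assumption~\ref{ass} enters only in the choice of the local
gains.

\appendix
The extension to nonreal eigenvalues is mentioned in \cite[Remark~1]{FVGY}. It
is not part of Theorem~\ref{thmain}, but the same proof covers it once
Assumption~\ref{ass} is read as follows.

Let $A$ be in real Jordan form. A miniblock for
$\lambda=\alpha+\mathrm i\beta$, $\beta>0$, has
$\Lambda=\left[\begin{smallmatrix}\alpha&-\beta\\
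\beta&\alpha\end{smallmatrix}\right]$ on its block diagonal and $I_2$ on its
block superdiagonal. In such a miniblock, let ``entry'' mean a pair $(a,b)$ of
coordinates, identified with $a+\mathrm ib$. Let ``column'' mean the matching
pair $[c'\ c'']$ of columns, identified with $c'-\mathrm ic''$. Require the
independence in Assumption~\ref{ass} over $\mathbb C$.

An eigenvector $v$ of $F_i$ for $\lambda$ equals a multiple of
$[1\ \ {-\mathrm i}]^\top$ on the first retained pair of each miniblock
associated with $\lambda$, and vanishes elsewhere. For $|\lambda|\ge1$, the
vector $H_iv$ is thus a nontrivial combination of the independent vectors
$c'-\mathrm ic''$, and is nonzero. Conjugation handles $\bar\lambda$, so the
PBH test again provides real gains $L_i$.

Moreover, $\Lambda$ acts as multiplication by $\lambda$, and $k^h$ and
$\mathcal L$ are real. Hence \eqref{eq.key} holds with complex vectors
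$\varepsilon_s^h$ and real-linear maps $W_s^h$. The diagonal blocks are now
the maps $v\mapsto\lambda_hM^hv$, whose powers tend to zero exactly when
\eqref{eq.main} holds. The rest of the proof is unchanged.

\end{document}
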